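# How many trajectories does an unbiased averaging correction need?

Claude

*Autonomous unpublished manuscript*

## Abstract

On-policy gradient methods can account for the discounted state distribution by giving the sample at time $t$ the weight $\gamma^t$. The *averaging correction* of Che, Vasan and Mahmood (2023) lowers the variance of these weights by regressing them on the state. When the regression is fitted on the buffer that it reweights, the gradient estimate becomes biased again, and its mean can have the wrong sign. We ask whether the weights can be averaged with no bias at all. The answer depends on the number $k$ of trajectories in the buffer. For a tabular correction, two trajectories suffice, and the weights have a one-line formula. For $d$ linear features in general position, the threshold is exactly $d+1$. With $k\le d$, unbiasedness forces the weights $\gamma^t$ unless a state repeats. With $k\ge d+1$, there are unbiased weights whose variance is bounded independently of the trajectory length and the number of states. Finally, for every feature map and every $k\ge2$, we determine the optimal long-trajectory second moment of unbiased weights and attain it.

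## 1 Introduction

The policy gradient theorem (Sutton et al., 1999) weights states by their discounted distribution, whereas a rollout buffer holds undiscounted samples. Multiplying each sample by $\gamma^t$ repairs the mismatch (Thomas, 2014), but it nearly discards the later part of each trajectory. Che et al. (2023) replace $\gamma^t$ by its average over the visits to the same state. Their ideal correction is the ratio of the two state distributions, and their algorithm estimates it by regression on the current buffer.

The regression creates a second source of bias. An action affects which states come later, so it affects its own fitted weight. Section 6 gives a one-state task where this reverses the expected gradient, even with true action values and an exact fit. The $\gamma^t$ correction has no such defect. How much of the benefit of averaging can be kept if the estimator must be exactly as unbiased as the $\gamma^t$ correction?

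Regression moves weight between samples along linear relations among their feature vectors. We show that an unbiased correction with $k$ trajectories can use only relations among at most $k$ states, however long the trajectories are. We also show that all these relations can be used when $k\ge2$. Together, the two facts give the exact optimum in Section 4.

A repeated state is a relation with two terms, so two trajectories suffice for tabular averaging. A relation among $d$-dimensional features in general position has at least $d+1$ terms, which explains the threshold. Section 5 gives explicit weights for both cases.

## 2 Background

### Markov Decision Process

A *task* is a Markov decision process on a finite state space $\mathcal S$, with finitely many actions and a differentiable policy $\pi_\theta$. It induces an initial distribution $\rho$ and a transition matrix $P$. The episode terminates after state $s$ with probability $e(s)=1-\sum_{s'}P(s,s')$. A task is *continuing* if $e=0$, and *recurrent* if $P$ is also irreducible.

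Fix $\gamma\in(0,1)$ and put $g_t=(1-\gamma)\gamma^t$. A recurrent task has a stationary distribution $d_\pi$, and $\|\cdot\|_\pi$ denotes the norm of $L^2(d_\pi)$. For an initial distribution $\alpha$, let
$$c_\alpha(s)=\frac{\sum_{t\ge0}g_t\,(\alpha P^t)(s)}{d_\pi(s)}.$$
The ideal averaging correction is $c_\rho=d_{\pi,\gamma}/d_\pi$. We write $\nu f=\sum_s\nu(s)f(s)$.

### Gradient Estimators

A buffer holds $k$ independent trajectories. Each runs until it terminates or has $T$ samples. Sums over $(j,t)$ run over the samples present. Treating one coordinate of $\theta$ at a time, define
$$\xi_{j,t}=\nabla\log\pi(A_{j,t}|S_{j,t})\,q_{\pi,\gamma}(S_{j,t},A_{j,t}),\qquad m(s)=\sum_a\nabla\pi(a|s)\,q_{\pi,\gamma}(s,a),$$
where $q_{\pi,\gamma}$ is the action value.

A *correction* $w$ maps the $k$ state sequences to real weights $w_{j,t}$, without knowledge of the task. Its estimator and its mass at a state are
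$$\hat G(w)=\frac1k\sum_{j,t}w_{j,t}\,\xi_{j,t},\qquad W(s)=\sum_{j,t}w_{j,t}\mathbf 1[S_{j,t}=s].$$
The $\gamma^t$ correction is $w_{j,t}=g_t$, and we denote its mass by $D$. Its estimator has mean
$$G_T=\sum_{t<T}g_t\,\rho P^tm.$$
This is within $\gamma^T\|m\|_\infty$ of the gradient $\nabla J$ of the normalized discounted return. Bias is always measured from $G_T$.

Let $\phi:\mathcal S\to\mathbb R^d$ be features that span $\mathbb R^d$, and let $\mathcal V=\{\phi^\top x:x\in\mathbb R^d\}$. The linear version of the averaging correction uses the least-squares fit of $g_t$ on $\phi(S_{j,t})$. Its normal equations are $W\phi=D\phi$, so it preserves the discounted sums of functions in $\mathcal V$. In the tabular case $\mathcal V=\mathbb R^{\mathcal S}$, the fit is the *buffer average* $D(s)/N(s)$, where $N(s)$ counts visits to $s$.

We call $w$ **unbiased for $\mathcal V$** if $\mathbb E\hat G(w)=G_T$ in every task, episodic or continuing, with $m\in\mathcal V$. The condition on $m$ sets approximation error aside. It is vacuous in the tabular case.

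We compare corrections by
$$R(w)=\frac Tk\,\mathbb E\sum_{j,t}w_{j,t}^2 .$$
In a continuing task, this is the second moment of the multiplier $Tw_{j,t}$ at a uniformly drawn sample, which is what averaging is designed to reduce. If the $\xi_{j,t}$ are independent fair signs, independent of the states, the gradient variance is exactly $R(w)/(kT)$. Every chain $(\rho,P)$ occurs in such a *noise task* (Appendix B). In a recurrent task,
$$R(g)=T\,\frac{(1-\gamma)(1-\gamma^{2T})}{1+\gamma},$$
whereas the ideal weights $c_\rho(S_{j,t})/T$ have $R\to\|c_\rho\|_\pi^2$.

### Causal Corrections

A correction is *causal* if $w_{j,t}$ depends only on $S_{j,0},\dots,S_{j,t}$ and on the other trajectories. It may use the whole of each other trajectory. The following standard observation is proved in Appendix A.

**Lemma 2.1.** *A causal correction with $\mathbb E[W\phi]=\mathbb E[D\phi]$ in every task is unbiased for $\mathcal V$. Suppose further that $W\phi=D\phi$ on every buffer, that $m\in\mathcal V$, and that $\operatorname{Var}(\xi_{j,t}\mid S_{j,t})\le\sigma^2$. Then*
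$$\mathbb E\big(\hat G(w)-Dm/k\big)^2\le\sigma^2R(w)/T .$$

Here $Dm/k$ is the $\gamma^t$ estimator with all action noise removed. The first claim holds for any bounded signal that is computed from its own trajectory and satisfies $\mathbb E[\xi_{j,t}\mid S_{j,0},\dots,S_{j,t}]=m(S_{j,t})$. Causal corrections can therefore be used with sampled returns as well. All our constructions are causal, but our lower bounds do not assume causality.

## 3 Related Works

Nota and Thomas (2020) show that dropping $\gamma^t$ can lead to poor policies, and Wang et al. (2025) give conditions under which it is benign. Zhang et al. (2022) find that restoring it can hurt performance. The closest works are Che et al. (2023) and its off-policy extension, Average-DICE (Che et al., 2025). The latter proves that the buffer average is unbiased for functions of the state. A gradient sample also depends on the action, so that theorem does not cover it. Regression weights are an instance of balancing weights, which Bruns-Smith and Feller (2022) interpret as a projection of the density ratio.

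The bias studied here has the same origin as that of every-visit Monte Carlo (Singh and Sutton, 1996). Calvin and Nakayama (1998) reduce variance without adding bias by permuting regenerative cycles, and we borrow this idea for one step of Appendix C. Grünewälder and Obermayer (2011) obtain the optimal unbiased tabular value estimator by conditioning on transition counts. These methods rearrange the data, and they gain nothing unless states repeat.

In regression with feedback, Deshpande et al. (2018) and Mikusheva and Sølvsten (2023) remove bias asymptotically, the former with predictable weights. Mikusheva et al. (2025) show that exact unbiasedness is impossible under their moment assumptions, and they use a weaker centering property instead. Our use of Cramer's rule is inspired by volume sampling (Dereziński et al., 2022), which obtains unbiasedness by changing how the inputs are drawn. Comparing polynomial coefficients to constrain unbiased estimators goes back to Halmos (1946). To our knowledge, the trajectory threshold, the optimum for each $k$, and the weights of Section 5 are new.

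## 4 Optimal Unbiased Corrections

### Relations Available to $k$ Trajectories

Let $\mathcal Z_k$ be the span of all $z\in\mathbb R^{\mathcal S}$ that satisfy $z\phi=0$ and have at most $k$ nonzero entries. Define
$$\mathcal V_k=\{f: zf=0\text{ for all }z\in\mathcal Z_k\}.$$
Equivalently, $f\in\mathcal V_k$ if it agrees with some member of $\mathcal V$ on each set of at most $k$ states. These spaces decrease with $k$. Every linear relation is a sum of minimal ones, and a minimal one has at most $d+1$ terms. Hence $\mathcal V_k=\mathcal V$ for $k\ge d+1$.

Let $\hat\rho$ be the empirical distribution of the $k$ initial states.

**Lemma 4.1.** *If $w$ is unbiased for $\mathcal V$, then $\mathbb E[W-D\mid\hat\rho]\in\mathcal Z_k$ in every task and for every $T$.*

A correction designed for $\mathcal V$ is therefore forced to reproduce the discounted expectations of the larger space $\mathcal V_k$. The proof, in Appendix B, expands $\mathbb E[W-D]$ as a polynomial in $(\rho,P)$. Each monomial describes $k$ paths and determines their endpoints. Its coefficient must be a linear relation among those endpoints.

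### The Exact Optimum

The next theorem shows that this is the only obstruction. Let $\Pi_k$ be the orthogonal projection onto $\mathcal V_k$ in $L^2(d_\pi)$.

**Theorem 4.2 (Optimal Unbiased Correction).** *Fix $k\ge2$ and any feature map.*

*(a) Every sequence of corrections unbiased for $\mathcal V$ satisfies, in every recurrent task,*
$$\liminf_{T\to\infty}R(w)\ \ge\ \mathbb E\,\|\Pi_kc_{\hat\rho}\|_\pi^2 .$$

*(b) There is one sequence of causal corrections, unbiased for $\mathcal V$ at every $T$, that attains this limit in every recurrent task. It satisfies*
$$\frac1{kT}\,\mathbb E\sum_{j,t}\Big(Tw_{j,t}-(\Pi_kc_{\hat\rho})(S_{j,t})\Big)^2\to0. \tag{1}$$

The proofs are in Appendices B and C.

Consider the tabular case with a fixed initial state. Then $\Pi_kc_{\hat\rho}=c_\rho$, so two trajectories recover the ideal averaging correction while remaining unbiased at every length. By Cauchy–Schwarz and the ergodic theorem, (1) also gives $\hat G(w)\to\nabla J$ in mean square. The buffer average does not achieve this. For fixed $k$, its multiplier tends to $\lim_T D(s)/(kd_\pi(s))$, which is generally random.

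### The Threshold

Theorem 4.2 lets $T$ grow on a fixed state space. Features matter most when states rarely repeat, and in that regime the dependence on $k$ is abrupt.

Call the features *generic* if any $d$ distinct states have linearly independent feature vectors. Call a correction *symmetric* if relabeling the trajectories only relabels the weights. Averaging over relabelings makes any correction symmetric, preserves unbiasedness and does not increase $R$.

For a recurrent task, put $\Sigma=\mathbb E_{d_\pi}[\phi\phi^\top]$. Let $\tau\ge1$ be such that, for every $h$ with $|h|\le1$, the equation $u-Pu=h-d_\pi h$ has a solution with $|u|\le\tau$. Such a number always exists, and for aperiodic chains four times the mixing time will do. Finally, let
$$b_j=\sum_tg_t\,\phi(S_{j,t}),\qquad \bar b_{-j}=\frac1{k-1}\sum_{i\ne j}b_i .$$

**Theorem 4.3 (Trajectory Threshold).**

*(a) Let $k\le d$ and let the features be generic. Every symmetric correction unbiased for $\mathcal V$ equals $g$ on every buffer with no repeated state. Hence, in a continuing task, every correction unbiased for $\mathcal V$ has*
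$$R(w)\ge\Pr(\text{no state repeats})\,R(g).$$

*(b) Let $k\ge d+1$, $\|\phi\|\le1$ and $\lambda>0$. There is a causal correction with $W\phi=D\phi$ on every buffer, which is therefore unbiased for $\mathcal V$. In every recurrent task with $\Sigma\succeq\lambda I$, it satisfies $R(w)\le C$ and*
$$\frac1{kT}\,\mathbb E\sum_{j,t}\Big(Tw_{j,t}-\phi(S_{j,t})^\top\Sigma^{-1}\bar b_{-j}\Big)^2\le CT^{-1/3}. \tag{2}$$
*The constant $C$ depends only on $d$, $\lambda$ and $\tau$.*

The comparison term in (2) is the least-squares multiplier fitted on the other trajectories, with the Gram matrix replaced by its limit. The proofs are in Appendices B and D.

## 5 Our Proposed Algorithms

### Causal Averaging

The tabular case has a simple rule with no tuning parameter. Suppose that sample $(j,t)$ is the $n$-th visit of trajectory $j$ to $s$, and that the other trajectories visit $s$ a total of $M$ times. Let $\bar g$ be the mean discount weight over those $M$ visits and the $n-1$ earlier visits of trajectory $j$. Set
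$$w_{j,t}=\frac n{M+n}\,g_t+\frac M{M+n}\,\bar g, \tag{3}$$
with $w_{j,t}=g_t$ if $M=0$. These weights take two passes over the buffer to compute.

**Proposition 5.1.** *Correction (3) has the following properties.*

1. *It is causal and satisfies $W=D$. It is therefore unbiased in every task, for every $k$ and $T$.*
2. *On every buffer, its weights are nonnegative and $\sum_{j,t} w_{j,t}^2\le\sum_{j,t} g_t^2$.*
3. *In a recurrent task with $k\ge2$, the ratio of its sum of squared weights to that of the buffer average converges almost surely, as $T\to\infty$, to*
$$1+\frac1{3k(k-1)}.$$

Removing the bias in this way costs a factor of $7/6$ with two trajectories and less than $1.02$ with five. The proof, in Appendix E, is a telescoping sum.

### Correction with Linear Features

We now give the weights of Theorem 4.3(b). Write $\phi_{j,t}=\phi(S_{j,t})$ and $L=\lceil T^{2/3}\rceil$. If $T<3L$, use $g$. Otherwise proceed as follows.

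**Algorithm 1.**

1. For each $j$, take $\frac1L\sum_{t<L}\phi_{j,t}\phi_{j,t}^\top$, raise its eigenvalues to at least $\lambda$, and let $K_j$ be the inverse.
2. Define
$$\beta_{j,t}=\begin{cases}0,&t<L,\\ K_j\phi_{j,t}/(T-2L),&L\le t<T-L,\\ (I-H_j')^\top K_j\phi_{j,t}/L,&t\ge T-L,\end{cases}$$
where $H'_j=\sum_{t<T-L}\phi_{j,t}\beta_{j,t}^\top$. Put $H_j=\sum_t\phi_{j,t}\beta_{j,t}^\top$.
3. Start from $w=g$. For each *donor* $j$, arrange the other $k-1$ trajectories on a circle. For each of the $k-1$ windows $(i_1,\dots,i_d)$ of consecutive trajectories:
   - Let $Y$ be the matrix whose $l$-th column is the $l$-th column of $H_{i_l}$.
   - Subtract $g_t\det(Y)/(k-1)$ from each $w_{j,t}$.
   - For each $l$, add $(\beta_{i_l,t})_l\,(\operatorname{adj}(Y)b_j)_l/(k-1)$ to each $w_{i_l,t}$.

In a long trajectory $H_j$ is close to $I$, so the donor gives away almost all of its discount weights. The $d$ receivers restore its feature sum exactly. Row $l$ of the adjugate does not involve column $l$ of $Y$, so no receiver needs to see its own future.

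## 6 Examples

### Counterexample

Take one state and three actions. The first action terminates, and the other two stay. Let $\pi_\theta\propto(e^\theta,e^{-\theta},1)$ at $\theta=0$, with rewards $(1-\epsilon,\,1+\epsilon,\,-2)$. The state value is zero, so the action values equal the rewards and $m=-2\epsilon/3$.

Let $T=2$, and let $B\sim\mathrm{Bin}(k,2/3)$ count the trajectories that reach the second step. The buffer average gives every sample the weight
$$a(B)=(1-\gamma)\frac{k+\gamma B}{k+B}.$$
At $\epsilon=0$ we have $\mathbb E[\sum\xi_{j,t}\mid B]=k-3B/2$, which has mean zero. Both functions of $B$ are strictly decreasing, so
$$\mathbb E\hat G=\tfrac1k\operatorname{Cov}\big(a(B),\,k-3B/2\big)>0 .$$
For small $\epsilon>0$, the expected estimate stays positive while $G_T$ and $\nabla J$ are negative.

Adding trajectories does not remove the worst-case bias. Take many disjoint copies of the state, with a shared parameter and a uniform start. As the number of copies grows, the bias at $\epsilon=0$ tends to its value for one trajectory, $(1-\gamma)^2/6$, for every $k$.

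### Fourier Features

Place $n\ge\max\{d,(kT)^2\}$ states evenly on a circle, and let $\rho$ and all rows of $P$ be uniform. For odd $d$, let $\mathcal V$ be the trigonometric polynomials of degree at most $(d-1)/2$. The normalized Fourier features are generic, with $\|\phi\|=1$ and $\Sigma=I/d$. A state repeats with probability at most $1/2$.

In the noise task with $k=d$, every correction unbiased for $\mathcal V$ has gradient variance at least
$$\frac{(1-\gamma)(1-\gamma^{2T})}{2d(1+\gamma)}.$$
With one more trajectory, Algorithm 1 has variance $O_d(1/T)$.

### Additive Features

Structured features can need far fewer trajectories. Let $\mathcal S$ be a product set, and let $\mathcal V$ consist of sums of functions of single coordinates. A relation among three distinct states would make three vertices of a cube collinear in the one-hot encoding, so $\mathcal V_3=\mathbb R^{\mathcal S}$. Relations among four states force the effect of changing one coordinate to be independent of the others, so $\mathcal V_4=\mathcal V$. By Theorem 4.2, the additive structure gives no asymptotic gain with three trajectories and is fully usable with four, in any dimension.

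## 7 Conclusion

Discount weights can be averaged without bias. With $k\ge2$ trajectories, the usable information is exactly the set of linear relations among at most $k$ states. This gives a simple tabular rule from two trajectories, a threshold of $d+1$ for generic features, and the optimal limit for every feature map.

Our optimality statements concern $R$, which is the gradient variance up to scale in noise tasks but not in all tasks. The lower bounds concern exact unbiasedness and weights computed from states, so they do not rule out useful corrections with a small bias. The weights of Algorithm 1 and Appendix C can be negative, and we have not optimized the constant in (2). We have not tested the corrections empirically.

## A Proof of Lemma 2.1 and a Concentration Bound

Condition on the other trajectories and on $S_{j,0},\dots,S_{j,t}$. This fixes $w_{j,t}$, and $\xi_{j,t}$ has conditional mean $m(S_{j,t})$. For $m\in\mathcal V$ it follows that
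$$\mathbb E\hat G(w)=\mathbb E[Wm]/k=\mathbb E[Dm]/k=G_T.$$

If $Wm=Dm$, then
$$\hat G(w)-\frac{Dm}k=\frac1k\sum_j\sum_tw_{j,t}\big(\xi_{j,t}-m(S_{j,t})\big).$$
Given the other trajectories, the terms of each inner sum are martingale differences. The second moment of that sum is at most $\sigma^2\,\mathbb E\sum_tw_{j,t}^2$. Cauchy–Schwarz over $j$ finishes the proof. ∎

We also record a standard bound for recurrent tasks. If $u-Pu=h-d_\pi h$, then
$$\sum_{t<n}\big(h(S_t)-d_\pi h\big)=u(S_0)-u(S_n)+\sum_{t<n}\big(u(S_{t+1})-Pu(S_t)\big).$$
For $|h|\le1$ and any initial state, Azuma's inequality gives
$$\Pr\Big(\Big|\frac1n\sum_{t<n}h(S_t)-d_\pi h\Big|>\frac{2\tau}n+x\Big)\le2e^{-nx^2/(8\tau^2)}. \tag{4}$$
In particular, the deviation is $O(n^{-1/2})$ in each fixed $L^p$ norm.

## B Proofs of the Lower Bounds

### Three Test Tasks

Each of the following tasks has a prescribed chain $(\rho,P)$.

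*State task.* The action is a sign $b$ that does not affect transitions, with $\pi_\theta(b)\propto e^{\theta b}$ at $\theta=0$. The reward is $bf(s)$. State values vanish and the score is $b$, so $\xi_{j,t}=f(S_{j,t})$ and $m=f$.

*Noise task.* Add a second, independent fair sign $b'$ to the action, and use the reward $b'$ instead. Then $\xi=bb'$ and $m=0$.

*Stopping task.* Suppose $0<e<1$ at every state. The policy chooses "stop" with probability $e(\cdot)$ and receives reward $1$. Otherwise it receives $1-\gamma$ and moves according to the normalized row of $P$. Then $q_{\pi,\gamma}\equiv1$. If $\theta$ is the logit of stopping at one state $s$, then $m=0$ and
$$\xi_{j,t}=\mathbf 1[S_{j,t}=s]\big(\mathbf 1[A_{j,t}=\text{stop}]-e(s)\big).$$

### Two Identities

Let $w$ be unbiased for $\mathcal V$. Put $v=w-g$ and $\nu=\mathbb E[W-D]$. Let $v^\circ_{j,t}$ be the value of $v_{j,t}$ on the buffer obtained by cutting trajectory $j$ after time $t$. We claim that
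$$\nu\phi=0,\qquad \nu(s)=\mathbb E\sum_{j,t}v^\circ_{j,t}\mathbf 1[S_{j,t}=s]. \tag{5}$$

The state tasks with $f\in\mathcal V$ give the first identity. In the stopping task, both $\hat G(w)$ and $\hat G(g)$ have mean zero, so
$$e(s)\nu(s)=\mathbb E\sum_{j,t}v_{j,t}\mathbf 1[S_{j,t}=s,\ A_{j,t}=\text{stop}].$$
On the event inside the sum, $v_{j,t}=v^\circ_{j,t}$. Since $v^\circ$ is causal, the right side equals $e(s)\,\mathbb E\sum v^\circ_{j,t}\mathbf 1[S_{j,t}=s]$. This proves the second identity when $0<e<1$.

All expressions in (5) are polynomials in $(\rho,P)$, homogeneous of degree $k$ in $\rho$. By homogeneity we may drop the normalization of $\rho$. The identities then hold on an open set, so they are polynomial identities and hold for every chain. In particular, the lower bounds need unbiasedness only on an open set of chains, on which termination may be arbitrarily rare.

### Proof of Lemma 4.1

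For a path $x=(x_0,\dots,x_t)$, let $p(x)=\rho(x_0)\prod_{u<t}P(x_u,x_{u+1})$. The probability that a state sequence $X_i$ equals $y$ is $p(y)$ if $y$ has length $T$. For shorter $y$, it is $p(y)-\sum_{s'}p(ys')$. The second identity in (5) reads
$$\nu(s)=\sum_j\ \sum_{\substack{x\text{ ends at }s\\ |x|\le T}}\ \sum_{(y_i)_{i\ne j}}v_{j,|x|-1}\big(x,(y_i)_{i\ne j}\big)\,p(x)\prod_{i\ne j}\Pr(X_i=y_i).$$
Thus $\nu(s)$ is a linear combination, with constant coefficients, of monomials $p(x^1)\cdots p(x^k)$ in which at least one path ends at $s$.

Such a monomial determines the endpoints of its paths. Indeed, the number of paths ending at a state $u$ equals the exponent of $\rho(u)$, plus the total exponent of the variables $P(\cdot,u)$, minus that of the variables $P(u,\cdot)$.

Write $\nu=\sum_Qa_QQ$ over distinct monomials $Q$, with $a_Q\in\mathbb R^{\mathcal S}$. Each $a_Q$ is supported on the at most $k$ endpoints of $Q$. The first identity in (5) gives $a_Q\phi=0$. Hence $a_Q\in\mathcal Z_k$.

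Finally, the coefficient of $\prod_s\rho(s)^{n_s}$ in $\nu$ is a positive multiple of $\mathbb E[W-D\mid k\hat\rho=(n_s)_s]$. It is a linear combination of the $a_Q$, so it lies in $\mathcal Z_k$. ∎

### Proof of Theorem 4.2(a)

Let $f=\Pi_kc_{\hat\rho}$. Lemma 4.1 gives $\mathbb E[Wf]=\mathbb E[Df]$. Since $Tw^2\ge2wf-f^2/T$,
$$R(w)\ge\frac2k\,\mathbb E[Df]-\frac1{kT}\,\mathbb E\sum_{j,t}f(S_{j,t})^2 .$$
Condition on $\hat\rho$, which takes finitely many values. By the definition of $c_{\hat\rho}$ and the ergodic theorem, the right side tends to
$$\mathbb E\big[2\langle c_{\hat\rho},f\rangle_\pi-\|f\|_\pi^2\big]=\mathbb E\|f\|_\pi^2 .\qquad∎$$

### Proof of Theorem 4.3(a)

Use induction on the total length of a buffer $y$ with no repeated state. Choose the chain that follows each path $y_j$ deterministically and terminates at its end. Extract the coefficient of $\prod_j\rho(y_{j,0})$ in (5). By symmetry, the $k!$ orderings of the paths contribute equally. We obtain
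$$\sum_{j,t}v_{j,t}(y)\,\phi(y_{j,t})=0,\qquad v_{j,t}(y)=v^\circ_{j,t}(y).$$
If $t$ is not the last time in $y_j$, then $v^\circ_{j,t}(y)$ is a value of $v$ on a shorter buffer, so it is zero by induction. Only the $k$ last samples remain in the first equation. Their feature vectors are independent, so their coefficients vanish too. The same argument covers the base case, in which every path has length one. Symmetrization gives the bound on $R$. ∎

*Remark.* Requiring unbiasedness only in continuing tasks moves the threshold by at most one. Use any state $\varsigma$ absent from $y$ as an absorbing state with zero reward. This yields an episodic correction on $\mathcal S\setminus\{\varsigma\}$ that is unbiased for $\{f\in\mathcal V:f(\varsigma)=0\}$. That space has generic features of dimension $d-1$, so $w=g$ on $y$ whenever $k\le d-1$.

## C Proof of Theorem 4.2(b)

In this appendix, $L=\lfloor\sqrt T\rfloor$. The samples with $t<L$ form the *head* of a trajectory, and the rest form its *tail*. Let $B_j(s)$ be the sum of $g_t$ over visits to $s$ in head $j$. Define
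$$\hat\mu_j(s)=\frac{\max\{1,\ \text{visits to $s$ in head }j\}}L,$$
$$n_j(s)=\max\big\{1,\lfloor(1-L^{-1/4})(T-L)\hat\mu_j(s)\rfloor\big\},\qquad F_j(s)=\min\Big\{1,\ \frac{\text{visits to $s$ in tail }j}{n_j(s)}\Big\}.$$
To *deposit $a$ at $(j,s)$* is to add $a/n_j(s)$ to the weights of the first $n_j(s)$ visits to $s$ in tail $j$, as far as they exist. This adds mass $aF_j(s)$ at $s$. It is causal if $a$ does not depend on tail $j$.

Start from $w=g$ and apply three steps.

**Step 1: move the head weights.** With trajectory indices modulo $k$, multiply each head weight $w_{j,t}$ by $1-F_{j+1}(S_{j,t})$. Deposit $B_j(s)$ at $(j+1,s)$ for each $s$. This preserves $W$, and it is causal because $k\ge2$.

**Step 2: average over rotations.** Split head $j$ into its $r$ complete excursions from $S_{j,0}$ and a final segment that begins at the last visit to $S_{j,0}$. Let $\tilde B_j$ be the average of $B_j$ over the $r$ cyclic rotations of the excursions. If $r=0$, put $\tilde B_j=B_j$. Deposit $\tilde B_j(s)-B_j(s)$ at $(j,s)$.

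Rotation by one excursion is a bijection on heads of length $L$. It preserves the first state, the last state and the transition counts. Hence it preserves $r$, the probability of the head, the numbers $n_j(s)$, and the conditional law of the tail. Shorter heads have $F_j=0$. It follows that
$$\mathbb E\big[(\tilde B_j(s)-B_j(s))F_j(s)\big]=0,$$
so this step preserves $\mathbb EW$ in every task.

**Step 3: apply the available relations.** Call an array $u\in\mathbb R^{k\times\mathcal S}$ *elementary* if $u(j,\cdot)=z_j\mathbf 1_{s_j}$ for states $s_j$ and numbers $z_j$ with $\sum_jz_j\phi(s_j)=0$. The states need not be distinct, and some $z_j$ may vanish. To *execute* $a\cdot u$, deposit
$$a\,z_j\prod_{i\ne j}F_i(s_i)$$
at $(j,s_j)$ for each $j$. This is causal if $a$ depends only on the heads. It changes $W\phi$ by $a\prod_iF_i(s_i)\sum_jz_j\phi(s_j)=0$.

The elementary arrays span
$$\mathcal U=\Big\{u:\sum_ju(j,\cdot)\in\mathcal Z_k\Big\}.$$
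Indeed, they include all transfers of mass at one state between two rows, and every relation with at most $k$ terms is the sum of the rows of one of them. Fix a basis of $\mathcal U$ consisting of elementary arrays.

Let $a(j,s)$ be the total deposited at $(j,s)$ in Steps 1 and 2. Then $\sum_ja(j,\cdot)=k\bar B$, where $\bar B=\frac1k\sum_j\tilde B_j$. Let $\hat f$ be the projection of $\bar B/\hat\mu_1$ onto $\mathcal V_k$ in $L^2(\hat\mu_1)$. The normal equations say that $\hat\mu_1\hat f-\bar B\in\mathcal Z_k$. Therefore
$$u(j,s)=\hat\mu_1(s)\hat f(s)-a(j,s)$$
belongs to $\mathcal U$, and it depends only on the heads. Expand it in the fixed basis and execute each term.

The resulting correction is causal and has $\mathbb E[W\phi]=\mathbb E[D\phi]$. By Lemma 2.1, it is unbiased for $\mathcal V$.

**Convergence.** Fix a recurrent task and an integer $h$. All but at most $h$ rotations of head $j$ begin with the same $h$ states that the trajectory shows from the corresponding visit to $S_{j,0}$. By the ergodic theorem for blocks of length $h$, the contribution of times $t<h$ to $\tilde B_j(s)$ tends almost surely to $\sum_{t<h}g_tP^t(S_{j,0},s)$. Later times contribute at most $\gamma^h$. Hence $\bar B\to d_\pi c_{\hat\rho}$. Since $\hat\mu_1\to d_\pi>0$, we get $\hat f\to\Pi_kc_{\hat\rho}$ almost surely.

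Let $\mathcal E$ be the event that all state frequencies, in all heads and tails, are within $L^{-1/3}$ of $d_\pi$. By (4), $\Pr(\mathcal E^c)$ decays faster than every power of $T$. All weights are bounded by a fixed polynomial in $T$, because $1/L\le\hat\mu_1\le1$. So $\mathcal E^c$ contributes $o(1)$ to (1).

On $\mathcal E$ and for large $T$, every $F_j(s)$ equals one, since $L^{-1/3}=o(L^{-1/4})$. Moreover, $n_j(s)=(1+o(1))Td_\pi(s)$ uniformly, and $\hat f$ is uniformly bounded. The head weights are zero. Each of the first $n_j(s)$ tail visits to $s$ has weight
$$g_t+\frac{\hat\mu_1(s)\hat f(s)}{n_j(s)}=g_t+\frac{\hat f(s)+o(1)}T .$$
These visits make up all but $o(T)$ samples, and the other tail samples have weight $g_t$. Finally, $T\sum_{t\ge L}g_t^2\to0$. Bounded convergence now proves (1). Since $\sqrt R$ is a seminorm, (1) and the ergodic theorem give $R(w)\to\mathbb E\|\Pi_kc_{\hat\rho}\|_\pi^2$. ∎

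## D Proof of Theorem 4.3(b)

The case $T<3L$ covers only boundedly many $T$ and is absorbed into $C$. Assume $T\ge3L$.

**Causality.** The vector $\beta_{i,t}$ depends only on $S_{i,0},\dots,S_{i,t}$. In each update, $\det Y$ does not depend on the donor. The number $(\operatorname{adj}(Y)b_j)_l$ is the determinant of $Y$ with column $l$ replaced by $b_j$, so it does not depend on trajectory $i_l$.

**Preservation of the feature sum.** One update changes $(k-1)W\phi$ by
$$-\det(Y)b_j+\sum_l\Big(\sum_t\phi_{i_l,t}(\beta_{i_l,t})_l\Big)\big(\operatorname{adj}(Y)b_j\big)_l=\big(Y\operatorname{adj}(Y)-\det(Y)I\big)b_j=0.$$
This holds also when trajectories terminate early or $Y$ is singular.

**Size of the weights.** Now fix a recurrent task with $\Sigma\succeq\lambda I$. Below, bounds on random quantities hold in each fixed $L^p$ norm, with constants depending only on $p,d,\lambda,\tau$.

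Raising eigenvalues to $\lambda$ is the Frobenius projection onto the convex set $\{A\succeq\lambda I\}$, which contains $\Sigma$. Inversion is Lipschitz on that set. Hence (4) gives $K_j-\Sigma^{-1}=O(L^{-1/2})$.

Let $\Sigma_j'$ and $\Sigma_j''$ be the averages of $\phi\phi^\top$ over the second and third blocks. Both blocks have at least $L$ samples. By construction,
$$I-H_j'=I-\Sigma_j'K_j,\qquad I-H_j=(I-\Sigma_j''K_j)(I-\Sigma_j'K_j).$$
By (4) and Hölder's inequality, these are $O(L^{-1/2})$ and $O(L^{-1})$, respectively. They are also bounded deterministically. So every window has $\det Y-1=O(L^{-1})$ and $\operatorname{adj}Y-I=O(L^{-1})$.

For each donor, every other trajectory occupies each window position exactly once. Since $\|b_j\|\le1$, summing the updates gives
$$w_{i,t}=g_t\epsilon_i+\beta_{i,t}^\top(\bar b_{-i}+\delta_i),\qquad \epsilon_i,\ \delta_i=O(L^{-1}).$$
We bound the contributions to (2).

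- The term $g_t\epsilon_i$ contributes $O(T/L^2)$.
- Since $T\sum_t\|\beta_{i,t}\|^2=O(T/L)$ deterministically, the term with $\delta_i$ contributes $O(T/L^3)$.
- The rest is at most a constant times $T\,\mathbb E\sum_t\|\beta_{i,t}-\Sigma^{-1}\phi_{i,t}/T\|^2$. The three blocks contribute $O(L/T)$, $O(1/L+L^2/T^2)$ and $O(T/L^2+L/T)$.

Each contribution is $O(T^{-1/3})$, which proves (2). The comparison term in (2) is at most $1/\lambda$ in absolute value, so $R(w)\le C$ follows. ∎

## E Proof of Proposition 5.1

Fix a state $s$ with $N\ge1$ visits, and write $D=D(s)$. Let trajectory $j$ have $N_j$ of these visits, so that $M=N-N_j$. Let $U_n$ be the sum of the discount weights over the $M$ other visits and the first $n$ visits of trajectory $j$.

**Part 1.** Causality is immediate from (3). If $M=0$, the weights at $s$ are unchanged. Otherwise $\bar g=U_{n-1}/(M+n-1)$, and (3) becomes
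$$w_{j,t}=\frac{n\,U_n}{M+n}-\frac{(n-1)\,U_{n-1}}{M+n-1}.$$
The sum over $n\le N_j$ telescopes to $N_jD/N$. Summing over $j$ gives $W(s)=D(s)$, and Lemma 2.1 applies.

**Part 2.** For a fixed buffer, (3) applies a nonnegative matrix with unit row sums to the vector of discount weights. The calculation in Part 1 holds for any input vector, so the columns also sum to one. Jensen's inequality gives the claim.

**Part 3.** Almost surely, $N_j\sim Td_\pi(s)$ for every $j$, and $D$ has a positive limit. If the $n$-th visit occurs at time $t$, then $n\le t+1$ and $0\le D-U_{n-1}\le\gamma^t$. Therefore
$$\Big|w_{j,t}-\frac{MD}{(M+n)(M+n-1)}\Big|\le\frac{(t+1)g_t+\gamma^t}M .$$
The squares of these errors sum to $O(T^{-2})$. Since $M\sim(k-1)N/k$, the squares of the main terms in trajectory $j$ sum to
$$(1+o(1))\,\frac{D^2M^2}3\Big(\frac1{M^3}-\frac1{N^3}\Big)=(1+o(1))\,\frac{D^2}{3N}\Big(\frac k{k-1}-\frac{(k-1)^2}{k^2}\Big).$$
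Summing over the $k$ trajectories gives
$$\Big(1+\frac1{3k(k-1)}+o(1)\Big)\frac{D^2}N .$$
The squared weights of the buffer average at $s$ sum to $D^2/N$. Summing over the states finishes the proof. ∎
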